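# The Optimal Trade-Off Between Iterations and Mini-Batch Size in Constrained Nonconvex Stochastic Optimization under Higher-Order Smoothness

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many iterations with mini-batch size $s$ are needed to solve the variational inequality of a nonconvex function on a closed convex set to accuracy $\epsilon$. If the first $p\ge2$ derivatives of the objective are Lipschitz and the gradient noise has variance $\sigma^2$, the answer is $\Theta(\epsilon^{-7/4}+\sigma^2\epsilon^{-3-1/p}/s)$. A projected momentum algorithm attains this bound, using each sample once and querying only feasible points. For $p\ge3$, its stochastic gradient complexity improves on the known $\epsilon^{-7/2}$ rate even without constraints. For analytic objectives, it is $\epsilon^{-3}$ up to logarithms. Matching lower bounds hold for all randomized algorithms. In particular, cubic polynomials on a polytope require $\Omega(\epsilon^{-7/4})$ iterations, so the unconstrained $\epsilon^{-5/3}$ acceleration does not extend to convex constraints.**

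***Index Terms*—Critical batch size, higher-order smoothness, lower bound, momentum, nonconvex stochastic optimization, stochastic gradient complexity, variational inequality.**

## I. Introduction

Optimizers such as Adam [2] and AMSGrad [3] keep a moving average of mini-batch gradients, take a step, and project onto the constraint set. Their cost has two parts. The number of iterations $K$ measures sequential time. The stochastic gradient complexity (SGC) $sK$, where $s$ is the mini-batch size, measures total work.

Experiments show that $K$ first falls in proportion to $1/s$ and then levels off at a critical batch size [4], [5]. This paper finds the best possible dependence of $K$ on $s$ for smooth constrained nonconvex problems.

### A. Existing results

Iiduka [1] gave learning rates, mini-batch sizes, iteration counts, and SGCs with which adaptive optimizers satisfy an averaged variational inequality on a convex set.

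For stationarity of functions with a Lipschitz gradient, projected stochastic gradient descent (SGD) has SGC $\mathcal O(\epsilon^{-4})$ [6], as does projected AMSGrad up to logarithms [7]. This is optimal [8]. SPIDER [9] and STORM [10] reach the exponent $3$ by evaluating one smooth sample loss at two points. Stochastic Hessian-vector products give the same exponent [11], [12].

With only independent stochastic gradients, a Lipschitz Hessian yields the exponent $7/2$ [13]–[16]. We know of no smaller dimension-free exponent for this oracle under further smoothness.

With exact gradients and no constraints, the exponent is $7/4$ for a Lipschitz Hessian and $5/3$ for a Lipschitz third derivative [17], [18]. Both are optimal for deterministic algorithms [19]. The first is also optimal for randomized ones [20].

**TABLE I: Dimension-free complexity of finding an $\epsilon$-stationary point when $p$ derivatives are Lipschitz**

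| | Set | Oracle | $p$ | Bound |
|---|---|---|---|---|
| SGD [6] | convex | independent gradients | $1$ | $sK=\mathcal O(\epsilon^{-4})$ |
| SPIDER [9] | $\mathbb R^d$ | reusable smooth samples | $1$ | $sK=\mathcal O(\epsilon^{-3})$ |
| [16] | $\mathbb R^d$ | independent gradients | $2$ | $K=\mathcal O(\epsilon^{-7/4}+\sigma^2\epsilon^{-7/2}/s)$ |
| [17] | $\mathbb R^d$ | exact values and gradients | $3$ | $K=\tilde{\mathcal O}(\epsilon^{-5/3})$ |
| this work | convex | independent gradients | any $p\ge2$ | $K=\Theta(\epsilon^{-7/4}+\sigma^2\epsilon^{-3-1/p}/s)$ |

The first row measures stationarity by the Moreau envelope and the last by (1) below. The other rows use the gradient norm.

### B. Motivation

Three questions arise from [1].

1. Its iteration bound does not depend on $s$, and the author notes that it therefore cannot explain the curves in [4], [5]. What is the true dependence?
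2. Its comparison table leaves a gap between momentum optimizers and SPIDER. How much of this gap can be closed when every sample is used only once?
3. Its bounds are the same with and without constraints. Do constraints ever make the variational inequality harder?

### C. Contribution

We answer these questions for every order of smoothness $p\ge2$.

First, the optimal number of iterations is
$$
\Theta\left(\epsilon^{-7/4}+\frac{\sigma^2}{s}\,\epsilon^{-3-1/p}\right)
$$
for every $s$, with no logarithmic gap (Corollary IV.2). The critical batch size is therefore of order $\sigma^2\epsilon^{-5/4-1/p}$.

Second, the optimal SGC is $\Theta(\epsilon^{-3-1/p})$ (Theorems IV.1 and IV.3). It is attained by a moving average of gradients with *signed* weights. Smoothness of the mean objective alone thus recovers the exponent of SPIDER as $p\to\infty$ (Corollary IV.1).

Third, constraints leave the optimal SGC unchanged but increase the sequential cost when $p\ge3$. Even with exact gradients, cubic polynomials on a product of simplices require $\Omega(\epsilon^{-7/4})$ iterations (Theorem IV.2).

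### D. Comparisons with recent studies

The closest upper bound is that of Patitucci, Jiang, and Mokhtari [16], which covers $p=2$ and $X=\mathbb R^d$. Xie and Wright [21] obtain the exponent $7/4$ for bound constraints with exact Hessian-vector products and a scaled stationarity condition. Buzaglo and Kornowski [22] determine the stochastic complexity of nonsmooth constrained problems. They also prove an $\Omega(\epsilon^{-4})$ bound for the Frank–Wolfe gap when only the gradient is Lipschitz.

The preprint [23] gives an $\Omega(\epsilon^{-2})$ barrier for constrained problems despite higher-order smoothness. Such bounds depend on the stationarity measure and on what is counted. Here the set is known, and only queries to the objective are counted. Our measure is at most the Karush–Kuhn–Tucker residual and can be much smaller, so we make no claim about that residual.

Section II gives the assumptions, and Section III states the problem and the algorithm. Section IV contains the results, and Section V concludes. All proofs are in the Appendix.

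## II. Mathematical Preliminaries

### A. Notation and definitions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or tensor. The Frobenius norm is $\|\cdot\|_F$. The projection onto a closed convex set $C$ is $P_C$. For a symmetric matrix $A$, put $A[z]:=\langle Az,z\rangle$.

### B. Assumptions on the constraint set, objective function, and gradient estimation

Fix an integer $p\ge2$, positive numbers $\Delta,L_1,\dots,L_p,R$, and $\sigma\ge0$.

**Assumption II.1**

(A1) [Constraint set] *$X\subset\mathbb R^d$ is closed, convex, and known to the algorithm, which starts at $x_0\in X$.*

(A2) [Objective function] *$f$ is $p$ times continuously differentiable near $X$, and $f(x_0)-\inf_Xf\le\Delta$. On $X$, we have $\|\nabla^2f\|\le L_1$, and $\nabla^qf$ is $L_q$-Lipschitz for $2\le q\le p$.*

(A3) [Gradient estimation] *In one iteration, the algorithm chooses $x\in X$ and receives the average $G(x)$ of $s$ stochastic gradients. Given the past, these are independent, with mean $\nabla f(x)$ and variance at most $\sigma^2$.*

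Assumption (A3) covers online optimization and sampling with replacement from a finite sum. Individual sample losses need not be smooth.

## III. Constrained Nonconvex Optimization Problem

A point $x\in X$ is stationary if $\langle\nabla f(x),x-u\rangle\le0$ for all $u\in X$. We measure the violation of this inequality by
$$
\chi_R(x):=\frac1R\max\{\langle\nabla f(x),x-u\rangle: u\in X,\ \|u-x\|\le R\}.\tag{1}
$$
For $R=1$, this is the standard criticality measure of [24]. For $X=\mathbb R^d$, it equals $\|\nabla f(x)\|$. For $R\ge\operatorname{diam}X$, the quantity $R\chi_R$ is the Frank–Wolfe gap. Convexity of $X$ makes $\chi_R$ nonincreasing in $R$.

**Problem III.1** *Under Assumption II.1, find a random point $\hat x\in X$ with $\mathbb E[\chi_R(\hat x)]\le\epsilon$.*

We call such a point an $\epsilon$-approximation. Let $K^\star(\epsilon,s)$ be the least number of iterations in which some randomized algorithm finds one on every instance, in every dimension.

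In [1], the comparison point $u$ is fixed before averaging over the iterates. That weaker requirement does not force stationarity. For $f(x)=-x^2/2$ on $[-2,2]$, the iterates $\pm1$ give the average $-1$ for every $u$, although neither is stationary. We therefore keep the maximum inside the expectation.

### A. Related work

*1) Gradient estimation:* An ordinary momentum average lags behind the current gradient. Implicit gradient transport [25], [14] removes the lag to first order by sampling ahead of the iterate. We remove it to order $p-1$ by interpolating along a feasible ray. Signed weights of this kind are classical in derivative-free stochastic approximation [26], [27].

Let $\ell_0,\dots,\ell_{p-1}$ be the Lagrange basis polynomials for the nodes $t_j$ below. For $\gamma\in(0,1]$, define
$$
t_j:=\frac12\left(1-\cos\frac{j\pi}{p-1}\right),\qquad
\omega_j:=\frac{\ell_j(\gamma)-(1-\gamma)\ell_j(0)}{\gamma}.\tag{2}
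$$
For $p=2$, the weights are $(0,1)$, which is implicit gradient transport. For $p=3$, they tend to $(-2,4,-1)$ as $\gamma\to0$.

*2) Choice of directions:* Choosing steps by online gradient descent is due to [15], and a constrained version of that reduction appears in [22]. The half-step look-ahead is used in [16]. In Algorithm 1, each direction is a long feasible displacement, of which only a small fraction is traveled. This leaves room inside $X$ for the interpolation nodes.

---

**Algorithm 1** Projected momentum with signed weights

**Require:** integers $J,N\ge1$ and radii $0<\delta\le r\le R$

1. Set $\theta:=\delta/(2RN)$, $\tau:=r/(2R)$, $\gamma:=\theta/\tau$, and $\alpha:=2/(\theta L_1)$.
2. Let $m_0$ be the average of $\lceil1/\gamma\rceil$ mini-batch gradients at $x_0$.
3. Repeat the following epoch $J$ times.
   - Set $C:=\{u-x_0:u\in X,\ \|u-x_0\|\le2R\}$, $z_0:=0$, and $m_{-1}:=m_0$.
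   - For $k=1,\dots,N$, compute
$$
\begin{aligned}
z_k&:=P_C\left(z_{k-1}-\tfrac\alpha2(3m_{k-1}-m_{k-2})\right),\\
x_k&:=x_{k-1}+\theta z_k,\\
m_k&:=(1-\gamma)m_{k-1}+\gamma\sum_{j=0}^{p-1}\omega_j\,G(x_{k-1}+t_j\tau z_k).
\end{aligned}
$$
   - Record $\bar w:=\frac1N\left(\sum_{k=0}^{N-1}x_k+\frac12(x_{N-1}-x_0)\right)$.
   - Replace $(x_0,m_0)$ by $(x_N,m_N)$.
4. Return one of the $J$ recorded points, chosen uniformly at random.

---

Each mini-batch counts as one iteration, so $K=pJN+\lceil1/\gamma\rceil$. The projection has the form $P_C(z)=P_X(x_0+\lambda z)-x_0$ for a scalar $\lambda\in(0,1]$.

## IV. $\epsilon$-Approximation of Algorithm 1 and Its Optimality

Put
$$
\Lambda:=L_2+\frac{L_1}{R},\qquad \zeta:=L_pr^p+5p^{5/2}\sigma\sqrt{\gamma/s}.
$$

**Lemma IV.1** *All iterates, queries, and recorded points lie in $X$. At every step, $\mathbb E\|m_k-\nabla f(x_k)\|\le\zeta$.*

**Lemma IV.2** *In every epoch,*
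$$
\mathbb E[\chi_R(\bar w)]\le\frac{2\,\mathbb E[f(x_0)-f(x_N)]}{\delta}+\frac{L_1\delta}{N^2}+6\Lambda\delta^2+10\zeta .
$$

The two radii have separate roles. An epoch moves at most $\delta$, a distance over which $f$ is nearly quadratic. The momentum remains accurate over the longer distance $r$, so samples are shared among many epochs.

### A. Constant learning rate rule

Choose
$$
\begin{gathered}
\delta:=\left(\frac{\epsilon}{80\Lambda}\right)^{1/2},\qquad
r:=\left(\frac{\epsilon}{80L_p}\right)^{1/p},\qquad
J:=\left\lceil\frac{8\Delta}{\epsilon\delta}\right\rceil,\\
N:=\left\lceil\max\left\{2\sqrt{\frac{L_1\delta}{\epsilon}},\ \frac{4\cdot10^4p^5\sigma^2\delta}{s\,r\,\epsilon^2}\right\}\right\rceil .
\end{gathered}\tag{3}
$$
For all sufficiently small $\epsilon$, independently of $s$ and $\sigma$,
$$
\epsilon/L_1\le\delta\le r\le\min\{R,\Delta/\epsilon\}.\tag{4}
$$

**Theorem IV.1** *Suppose that (A1)–(A3) and (4) hold. For every $s\ge1$, Algorithm 1 with (3) returns an $\epsilon$-approximation after*
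$$
K=\mathcal O\left(p\,\frac{\Delta L_1^{1/2}\Lambda^{1/4}}{\epsilon^{7/4}}+p^6\,\frac{\Delta L_p^{1/p}\sigma^2}{s\,\epsilon^{3+1/p}}\right)
$$
*iterations. The implied constant is absolute.*

**Corollary IV.1** *Suppose that, for some $B>0$, (A2) holds at every order with $L_q=(Bq)^q$. This is the case if $X$ is compact and $f$ is analytic near $X$. Then Algorithm 1 with $s=1$ and $p=\lceil\ln(1/\epsilon)\rceil$ has SGC $\mathcal O(\epsilon^{-3}\ln^7(1/\epsilon))$.*

### B. Lower bounds

In the next two theorems, $\epsilon$ is below a threshold that depends only on $p,\Delta,L_1,\dots,L_p$, and $R$.

**Theorem IV.2** *There is an absolute constant $c>0$ with the following property. Let $s\ge1$, and consider any randomized algorithm that makes at most*
$$
c\,\Delta L_1^{1/2}\min\{L_2,L_1/R\}^{1/4}\,\epsilon^{-7/4}
$$
*iterations. Then there are a product of simplices $X$ and a polynomial $f$ of degree at most three, satisfying (A1) and (A2), for which $\mathbb E[\chi_R(\hat x)]>\epsilon$. This holds even if each iteration returns the exact values and gradients of $f$ at $s$ arbitrary points of $\mathbb R^d$.*

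The construction joins nonlinear links by long quadratic paths, in the spirit of [29], [19]. The new point is that a one-sided constraint makes a cubic bounded below, so each link can have zero fourth derivative. A polynomial has no flat region in which to hide later links. We hide them under a small Gaussian tensor and use an information recursion, related to the one in [30] for matrix-vector queries.

**Theorem IV.3** *There are $c_p,C_p>0$, depending only on $p$, with the following property. Let $\sigma\ge C_p\epsilon$. Every randomized algorithm that draws at most*
$$
c_p\,\Delta L_p^{1/p}\sigma^2\,\epsilon^{-3-1/p}
$$
*stochastic gradients has $\mathbb E[\chi_R(\hat x)]>\epsilon$ on some instance of Assumption II.1 with $X=\mathbb R^d$.*

Theorem IV.3 is obtained by rescaling a chain of the type introduced in [28], [8]; see also [11]. We include a full proof.

### C. Comparison with previous studies

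**Corollary IV.2** *Fix $p\ge2$, $\Delta,L_1,\dots,L_p$, and $R$. As $\epsilon\to0$, uniformly in $s\ge1$ and $\sigma\ge0$,*
$$
K^\star(\epsilon,s)=\Theta\left(\epsilon^{-7/4}+\frac{\sigma^2}{s}\,\epsilon^{-3-1/p}\right).
$$

Let $s^\star:=\sigma^2\epsilon^{-5/4-1/p}$. For $s\le s^\star$, the iteration count scales as $1/s$ and the SGC stays optimal. For $s\ge s^\star$, no algorithm gains more than a constant factor from larger batches. This is the shape observed in [4], [5].

**TABLE II: Optimal orders for fixed $\sigma>0$**

| $p$ | SGC | Fewest iterations | Critical batch size |
|---|---|---|---|
| $2$ | $\epsilon^{-7/2}$ | $\epsilon^{-7/4}$ | $\epsilon^{-7/4}$ |
| $3$ | $\epsilon^{-10/3}$ | $\epsilon^{-7/4}$ | $\epsilon^{-19/12}$ |
| general | $\epsilon^{-3-1/p}$ | $\epsilon^{-7/4}$ | $\epsilon^{-5/4-1/p}$ |

Theorem IV.3 uses $X=\mathbb R^d$, so the optimal SGC is the same with and without constraints. In contrast, for $p\ge3$ and $X=\mathbb R^d$, the method of [17] needs only $\tilde{\mathcal O}(\epsilon^{-5/3})$ exact values and gradients. Theorem IV.2 therefore separates constrained from unconstrained optimization under the same measure and the same oracle.

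When $R$ is of order $L_1/L_2$, the upper and lower bounds also agree in their dependence on $\Delta,L_1,L_2$, and $L_p$.

## V. Conclusion

For every order of smoothness $p\ge2$, we determined the optimal number of iterations at every mini-batch size. At the critical batch size, one projected momentum algorithm minimizes both sequential time and total work, up to constants.

The algorithm needs the problem constants to set its parameters. The lower bounds concern dimension-free guarantees, and the dimension in Theorem IV.2 is at least exponential in the number of iterations. They also use sets whose diameter is much larger than $R$. Whether the same exponents are optimal on sets of fixed diameter is left open.

## Appendix

### A. Proof of Lemma IV.1

For $t\in[0,1]$,
$$
x_{k-1}+t\tau z_k=x_0+\theta\sum_{i<k}z_i+t\tau z_k .
$$
The coefficients of the $z_i$ are nonnegative and sum to at most $\theta N+\tau\le1$. Since each $x_0+z_i$ lies in $X$, so does this point. This covers all queries, and $t=\gamma$ gives $x_k$. The point $\bar w$ is a convex combination of $x_0,\dots,x_{N-1}$.

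Next we bound the weights. Let $T_i$ be the Chebyshev polynomials. Put $c_0=c_{p-1}=2$ and $c_i=1$ otherwise. Discrete cosine orthogonality gives
$$
\ell_j(t)=\frac{2}{(p-1)c_j}\sum_{i=0}^{p-1}\frac{T_i(1-2t_j)\,T_i(1-2t)}{c_i}.
$$
Thus $|\ell_j|\le2$ on $[0,1]$, and Markov's polynomial inequality gives $|\ell_j'|\le4(p-1)^2$ there. Since $\omega_j=\ell_j(0)+(\ell_j(\gamma)-\ell_j(0))/\gamma$, we obtain $|\omega_j|\le4p^2$.

Number the steps consecutively across epochs. Let $\varphi(t):=\nabla f(x_{k-1}+t\tau z_k)$, and let $I$ be its interpolating polynomial at the nodes. Since $\|\tau z_k\|\le r$, the derivative $\varphi^{(p-1)}$ is $L_pr^p$-Lipschitz. The interpolation remainder formula and $t_0=0$ give
$$
\|I(\gamma)-\varphi(\gamma)\|\le\frac{L_pr^p}{p!}\prod_j|\gamma-t_j|\le\gamma L_pr^p .
$$
By (2), $\gamma\sum_j\omega_j\varphi(t_j)=I(\gamma)-(1-\gamma)\varphi(0)$. Also, $\varphi(\gamma)=\nabla f(x_k)$. Hence
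$$
m_k-\nabla f(x_k)=(1-\gamma)\bigl(m_{k-1}-\nabla f(x_{k-1})\bigr)+I(\gamma)-\varphi(\gamma)+\gamma\nu_k,
$$
where the $\nu_k$ are martingale differences with $\mathbb E\|\nu_k\|^2\le16p^5\sigma^2/s$.

Unroll this recursion. The interpolation errors contribute at most $L_pr^p$. The initial error and the $\nu_k$ are mutually orthogonal in $L^2$, so their contribution has second moment at most
$$
\frac{\gamma\sigma^2}{s}+\frac{\gamma^2}{1-(1-\gamma)^2}\cdot\frac{16p^5\sigma^2}{s}\le\frac{17p^5\gamma\sigma^2}{s}.
$$
This proves the lemma. ∎

### B. Proof of Lemma IV.2

Fix an epoch. Let $Q$ be the second-order Taylor polynomial of $f$ at $x_0$, with Hessian $A$. Put $x_{-1}:=x_0$ and
$$
w_k:=\frac{3x_{k-1}-x_{k-2}}2=x_{k-1}+\frac\theta2z_{k-1},\qquad
h_k:=\frac{3m_{k-1}-m_{k-2}}2 .
$$
All $x_k$ and $w_k$ are within $\delta$ of $x_0$, and $\bar w$ is the average of $w_1,\dots,w_N$. Define
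$$
g:=\nabla Q(\bar w)=\frac1N\sum_{k=1}^N\nabla Q(w_k),\qquad
\bar e:=\frac1N\sum_{k=1}^N\|h_k-\nabla Q(w_k)\| .
$$
The map $\nabla Q$ is affine, and $\|\nabla f(x_k)-\nabla Q(x_k)\|\le L_2\delta^2/2$. Lemma IV.1 therefore gives
$$
\mathbb E[\bar e]\le2\zeta+L_2\delta^2.\tag{5}
$$

For every $z\in C$, the projection step satisfies
$$
\langle h_k,z_k-z\rangle\le\frac{\theta L_1}4\left(\|z_{k-1}-z\|^2-\|z_k-z\|^2-\|z_k-z_{k-1}\|^2\right).\tag{6}
$$
The midpoint of $x_{k-1}$ and $x_k$ is $w_k+\theta(z_k-z_{k-1})/2$. Since the midpoint rule is exact for $\nabla Q$,
$$
-\langle\nabla Q(w_k),z_k\rangle=\frac{Q(x_{k-1})-Q(x_k)}\theta+\frac\theta4\bigl(A[z_k]-A[z_{k-1}]+A[z_k-z_{k-1}]\bigr).\tag{7}
$$
Add (6) and (7). The last terms have a nonpositive sum because $\|A\|\le L_1$, and the other terms on the right telescope. Average over $k$, using $\|z\|,\|z_k\|\le2R$ and $\delta=2R\theta N$. We obtain, for every $z\in C$,
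$$
-\frac{\langle g,z\rangle}R\le\frac{2(Q(x_0)-Q(x_N))}\delta+\frac{L_1\delta}{N^2}+4\bar e.\tag{8}
$$

It remains to move the base point from $x_0$ to $\bar w$. Summing (6) with $z=0$ gives $\sum_{k\le j}\langle h_k,z_k\rangle\le0$ for every $j\le N$. Since $\|g-\nabla Q(w_k)\|\le2L_1\delta$,
$$
\langle g,x_j-x_0\rangle\le\theta\sum_{k\le j}\langle g-h_k,z_k\rangle\le\delta(2L_1\delta+\bar e).\tag{9}
$$
As $\bar w$ is a convex combination of the $x_j$, the same bound holds for $\langle g,\bar w-x_0\rangle$.

Let $u\in X$ with $\|u-\bar w\|\le R$. Then $z:=u-x_0$ belongs to $C$, and
$$
\langle\nabla f(\bar w),\bar w-u\rangle\le\tfrac12L_2\delta^2R+\langle g,\bar w-x_0\rangle-\langle g,z\rangle .
$$
Apply (8), (9), $\delta\le R$, and $|Q(x_N)-f(x_N)|\le L_2\delta^3/6$. This gives
$$
\chi_R(\bar w)\le\frac{2(f(x_0)-f(x_N))}\delta+\frac{L_1\delta}{N^2}+\left(L_2+\frac{2L_1}R\right)\delta^2+5\bar e .
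$$
Take expectations and use (5). ∎

### C. Proofs of Theorem IV.1 and Corollary IV.1

Average Lemma IV.2 over the epochs. The function values telescope. With (3) and $\gamma=\delta/(Nr)$,
$$
\begin{aligned}
\mathbb E[\chi_R(\hat x)]&\le\frac{2\Delta}{J\delta}+\frac{L_1\delta}{N^2}+6\Lambda\delta^2+10L_pr^p+50p^{5/2}\sigma\sqrt{\gamma/s}\\
&\le\left(\tfrac14+\tfrac14+\tfrac3{40}+\tfrac18+\tfrac14\right)\epsilon<\epsilon .
\end{aligned}
$$
By (4), $1/\gamma=Nr/\delta\le NJ$, and the ceilings in (3) cost only constant factors. Hence
$$
K\le(p+1)JN=\mathcal O\left(\frac{p\Delta}{\epsilon\delta}\left(\sqrt{\frac{L_1\delta}\epsilon}+\frac{p^5\sigma^2\delta}{sr\epsilon^2}\right)\right).
$$
Substituting $\delta$ and $r$ proves the theorem.

In the corollary, $L_p^{1/p}=Bp$ and $\epsilon^{-1/p}\le e$. The radius $r$ is of order $1/\ln(1/\epsilon)$, so (4) holds for small $\epsilon$ and the theorem applies. ∎

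### D. Proof of Theorem IV.2

The notation in this subsection is local.

**Step 1: A cubic chain.** Fix integers $n\ge16$ and $M\ge2$. Put $T:=1+(M-1)n$ and $H:=n^{5/2}$. Call the indices $1,1+n,\dots,T$ *hubs*. For $y\in\mathbb R^T$, let $a_1,\dots,a_M$ be its hub entries, and define
$$
F(y):=\frac12\sum_{i=1}^{T-1}(y_{i+1}-y_i)^2+\frac1n\left(\sum_{j=1}^M\Bigl(\frac{a_j^3}3-a_j^2\Bigr)-a_1\right).
$$
Let $h^j\in[0,1]^T$ equal $1$ at the $j$th hub and $0$ at the other hubs, and be affine between consecutive hubs. With the conventions $a_0:=1+a_1$ and $a_{M+1}:=a_M$,
$$
\langle\nabla F(y),h^j\rangle=\frac{a_j^2-a_{j-1}-a_{j+1}}n .
$$
Suppose that all $a_j\ge-1/8$ and that $a_M<1/2$. For the first $j\ge1$ with $a_j<1/2$, we have $a_j^2\le1/4$ and $a_{j-1}\ge1/2$. Therefore
$$
\langle\nabla F(y),h^j\rangle\le-\frac1{8n}.\tag{10}
$$

**Step 2: Embedding in a known polytope.** Put $l:=\lceil8H\rceil+1$, and let $b$ be an integer to be chosen last. Split $\mathbb R^d$, where $d=Tbl$, into $T$ blocks. Split each block into $b$ groups of $l$ coordinates. Let $X$ consist of the nonnegative vectors whose entries sum to at most $H/\sqrt b$ in every group, and let $x_0=0$. Each block of a point of $X$ has norm at most $H$.

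In every group, mark one coordinate uniformly and independently, and let $e$ denote its coordinate vector. Let $v_i$ be supported on block $i$ and equal
$$
\frac{e-\mathbf 1/l}{\sqrt{b(1-1/l)}}
$$
on each group of that block. The vectors $v_i$ are independent and orthonormal.

For $x\in X$, the number $\xi_i:=\langle v_i,x\rangle$ satisfies
$$
-\frac18\le-\frac{H}{\sqrt{l(l-1)}}\le\xi_i\le H .
$$
The *marked vertex* of block $i$ puts mass $H/\sqrt b$ on each marked coordinate. At this vertex, $\xi_i=H\sqrt{1-1/l}\ge3H/4$.

Set $\kappa_i:=\sqrt n$ at hubs and $\kappa_i:=1$ elsewhere. Define $y_i:=\xi_i/\kappa_i$ and $f_0(x):=F(y)$. On $X$, the hub entries lie in $[-1/8,n^2]$.

In the variables $\xi_i$, the first sum in $F$ has Hessian norm at most $4$. Each hub term has second derivative $(2a_j-2)/n^2$ and third derivative $2/H$. Moreover, both $a^3/3-a^2$ and $a^3/3-a^2-a$ exceed $-4$ for $a\ge-1/8$. Hence, on $X$,
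$$
\|\nabla^2f_0\|\le6,\qquad\|\nabla^3f_0\|\le2/H,\qquad f_0(0)-\min_Xf_0\le4M/n.\tag{11}
$$

We claim that, for $f_0$,
$$
x\in X,\ a_M<\tfrac12\quad\Longrightarrow\quad\chi_H(x)\ge n^{-3/2}/112.\tag{12}
$$

*Case 1: Some non-hub entry of $y$ exceeds $H/2$.* Let $\phi_i:=\max\{y_i-H/4,0\}$ on the segment between the two hubs surrounding that entry, and let $\phi_i:=0$ elsewhere. Since $n^2\le H/4$, the vector $\phi$ vanishes at all hubs. Thus
$$
\langle\nabla F(y),\phi\rangle\ge\sum_i(\phi_{i+1}-\phi_i)^2\ge\frac{H^2}{16n}.
$$
Obtain $u\in X$ from $x$ by multiplying block $i$ by $H/(4y_i)$ whenever $\phi_i>0$. This changes $y$ to $y-\phi$, and $\|u-x\|\le H\sqrt n$. The point $x+(u-x)/\sqrt n$ then shows that $\chi_H(x)\ge n/16$.

*Case 2: No such entry exists.* Take $j$ as in (10), and put $\lambda:=H/(14\sqrt n)$. Whenever $h^j_i>0$, we have $\xi_i\le H/2$. We can therefore raise $\xi_i$ by $\lambda\kappa_ih_i^j$ by moving block $i$ toward its marked vertex. The required fraction of the way is at most $4\lambda\kappa_ih_i^j/H<1$. The resulting point $u\in X$ satisfies
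$$
\|u-x\|\le8\lambda\Bigl(\sum_i(\kappa_ih_i^j)^2\Bigr)^{1/2}\le8\lambda\sqrt{3n}\le H .
$$
By (10), $\langle\nabla f_0(x),x-u\rangle\ge\lambda/(8n)$. This proves (12).

**Step 3: A Gaussian mask.** Write $\tilde x:=(1,x)\in\mathbb R^{d+1}$, and let $v_0$ be the added coordinate vector. The only monomials of $f_0$ are $\xi_1$, $\xi_i^2$, $\xi_i\xi_{i+1}$, and $\xi_i^3$. Pad each to degree three with $v_0$. Then $f_0(x)=\mathbf M(\tilde x,\tilde x,\tilde x)$, where $\mathbf M$ is a linear combination of tensors $v_i\otimes v_j\otimes v_k$. The sum $\Gamma$ of the absolute values of its coefficients does not depend on $b$.

Let $\mathbf W$ be an independent tensor with independent standard Gaussian entries. Put
$$
\mathbf A:=\mathbf M+\frac{\mu}{\sqrt{d+1}}\mathbf W,\qquad f_1(x):=\mathbf A(\tilde x,\tilde x,\tilde x).
$$
A standard net argument gives $\mathbb E\|\mathbf W\|\le C\sqrt{d+1}$ for an absolute constant $C$. On $X$, we have $\|\tilde x\|^2\le1+TH^2$. We can thus choose $\mu>0$, independently of $b$, so that the following holds with probability at least $7/8$: the function $f_1-f_0$ and its first three derivatives have norm at most $1/(1000H)$ on $X$.

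On this event, (11) and (12) imply that, on $X$,
$$
\begin{gathered}
\|\nabla^2f_1\|\le8,\qquad\|\nabla^3f_1\|\le3/H,\qquad f_1(0)-\min_Xf_1\le5M/n,\\
a_M<\tfrac12\ \Longrightarrow\ \chi_H(x)\ge n^{-3/2}/128\quad\text{for }f_1.
\end{gathered}\tag{13}
$$

**Step 4: Each iteration uncovers at most one block.** Let the algorithm make $T-2$ iterations, and regard its output as a query in iteration $T-1$. Let $P_k$ be the projection onto the span of the vectors $\tilde x$ queried in the first $k$ iterations. Then $P_0=0$ and $\operatorname{rank}P_k\le sT$. Define
$$
O_k:=\sum_{i>k}\|P_kv_i\|^2 .
$$

We strengthen the oracle. After iteration $k$, it reveals $\mathbf A(u,u',u'')$ whenever at least two of the arguments lie in the range of $P_k$. This determines all requested values and gradients. It amounts to revealing $\Pi_k\mathbf A$, where the $\Pi_k$ are nested orthogonal projections on the space of tensors. For unit vectors,
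$$
\begin{aligned}
\|\Pi_k(u\otimes u'\otimes u'')\|_F^2\le{}&\|P_ku\|^2\|P_ku'\|^2+\|P_ku\|^2\|P_ku''\|^2\\
&+\|P_ku'\|^2\|P_ku''\|^2 .
\end{aligned}\tag{14}
$$

Fix $0\le k\le T-2$. Obtain $\mathbf M'$ from $\mathbf M$ by deleting every term that contains some $v_i$ with $i>k+1$. Each deleted term has at least two factors with index greater than $k$. By (14),
$$
\|\Pi_k(\mathbf M-\mathbf M')\|_F^2\le3\Gamma^2O_k .
$$

Let $\mathbb P$ be the joint law of the $v_i$, the algorithm's random seed, and the first $k$ answers. Let $\mathbb Q$ be the corresponding law when $\mathbf M'$ replaces $\mathbf M$. Given the $v_i$ and the past, each new observation $(\Pi_j-\Pi_{j-1})\mathbf A$ is Gaussian with variance $\mu^2/(d+1)$ in every newly observed direction. The chain rule for relative entropy and $d+1\le2Tbl$ give
$$
\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=\frac{d+1}{2\mu^2}\,\mathbb E\|\Pi_k(\mathbf M-\mathbf M')\|_F^2\le\frac{3\Gamma^2Tl}{\mu^2}\,b\,\mathbb E[O_k].\tag{15}
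$$

Under $\mathbb Q$, the vectors $v_i$ with $i>k+1$ are independent of $P_{k+1}$. Each $v_i$ consists of $b$ independent centered pieces of norm $b^{-1/2}$. Hoeffding's lemma gives $\mathbb E\exp\langle u,v_i\rangle\le\exp(\|u\|^2/(2b))$. For a fixed orthogonal projection $P$ and an independent standard Gaussian vector $\eta$, it follows that
$$
\mathbb E\,e^{b\|Pv_i\|^2/4}=\mathbb E\,e^{\sqrt{b/2}\,\langle P\eta,v_i\rangle}\le\mathbb E\,e^{\|P\eta\|^2/4}=2^{\operatorname{rank}(P)/2}.
$$
Consequently, $\ln\mathbb E_{\mathbb Q}\,e^{bO_{k+1}/4}\le sT^2$.

Apply the inequality $\mathbb E_{\mathbb P}[Y]\le\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)+\ln\mathbb E_{\mathbb Q}[e^Y]$ with $Y=bO_{k+1}/4$. By (15),
$$
b\,\mathbb E[O_{k+1}]\le\frac{12\Gamma^2Tl}{\mu^2}\,b\,\mathbb E[O_k]+4sT^2 .
$$
Since $O_0=0$, the quantity $b\,\mathbb E[O_{T-1}]$ is bounded independently of $b$ and of the algorithm. At the output, $\xi_T^2\le(1+TH^2)O_{T-1}$. For large $b$, the output therefore has $a_M<1/2$ with probability at least $7/8$.

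This event and (13) hold together with probability at least $3/4$. Hence some fixed $f_1$ satisfying (13) forces $\chi_H(\hat x)\ge n^{-3/2}/128$ with probability at least $3/4$.

**Step 5: Scaling.** Put $\varrho:=\max\{R,L_1/L_2\}$ and
$$
n:=\left\lfloor\Bigl(\frac{L_1\varrho}{2048\,\epsilon}\Bigr)^{1/4}\right\rfloor,\qquad
M:=\left\lfloor\frac{\Delta n^6}{L_1\varrho^2}\right\rfloor,\qquad \beta:=\frac\varrho H .
$$
For small $\epsilon$, we have $n\ge16$ and $M\ge2$. Consider $f(x):=(L_1\beta^2/8)f_1(x/\beta)$ on $\beta X$.

By (13), its Hessian has norm at most $L_1$, its third derivative has norm at most $3L_1/(8\varrho)\le L_2$, and its initial gap is at most $L_1\varrho^2M/n^6\le\Delta$. All higher derivatives vanish, so (A2) holds. With probability at least $3/4$,
$$
\chi_R(\hat x)\ge\chi_\varrho(\hat x)\ge\frac{L_1\varrho}{1024\,n^4}\ge2\epsilon .
$$
Finally, $T-2$ is at least an absolute constant times $\Delta L_1^{3/4}\varrho^{-1/4}\epsilon^{-7/4}$, which is the stated bound. ∎

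### E. Proof of Theorem IV.3

The notation is again local. The constants $c_1,c_2,c_3$ depend only on $p$.

**Step 1: The function.** Fix smooth, nonnegative, nondecreasing functions $\Psi$ and $\Phi$ that are bounded and have bounded derivatives of each order. Require $\Psi=0$ on $(-\infty,1/2]$, $\Psi=1$ on $[1,\infty)$, and $\Phi'\ge2$ on $[-1,1]$. With $y_0:=1$, put
$$
F(y):=-\sum_{i=1}^T\Psi(y_{i-1})\Phi(y_i).
$$
This function has three properties.

- (a) We have $-c_1T\le F\le0$, $|\partial_iF|\le c_1$, and $\|\nabla^qF\|\le c_1$ for $2\le q\le p+1$. For the last bound, split the sum into even and odd terms, which involve disjoint pairs of variables.
- (b) If $y_i=0$ for all $i>k$, then $\partial_iF(y)=0$ for all $i>k+1$.
- (c) If $y_T<1$, the first $i$ with $y_i<1$ satisfies $\partial_iF(y)+y_i\le-\Phi'(y_i)+y_i\le-1$.

Let $v_1,\dots,v_T$ be supported on disjoint blocks of size $b$, with independent uniform entries $\pm b^{-1/2}$. Let $V$ be the matrix with these columns.

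Take a smooth function $\psi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. For $D:=c_2\sqrt T$, define
$$
\rho(x):=\psi(\|x\|^2/D^2)\,x,\qquad y(x):=V^\top\rho(x),\qquad f_0(x):=F(y(x))+\tfrac12\|x\|^2 .
$$
Then $\|\rho\|\le2D$. The $q$th derivative of $\rho$ has norm $\mathcal O(D^{1-q})$, independently of the dimension.

By (a), $\|\nabla F\|\le c_1\sqrt T$. For large $c_2$, it follows that $\|\nabla f_0(x)\|\ge1$ whenever $\|x\|\ge D$. When $\|x\|<D$, we have $\langle\nabla f_0(x),v_i\rangle=\partial_iF(y)+y_i$. Together with (c), this gives
$$
y_T(x)<1\quad\Longrightarrow\quad\|\nabla f_0(x)\|\ge1.\tag{16}
$$
The chain rule and (a) also give $\|\nabla^qf_0\|\le c_3$ for $2\le q\le p+1$, and $f_0(0)-\inf f_0\le c_3T$.

**Step 2: The oracle.** Fix $\pi_1\in(0,1]$, and suppose that the algorithm draws $S\le T/(8\pi_1)$ samples. Put $\pi_2:=1/(16(S+1))$ and $\vartheta:=\sqrt{\pi_2/T}$.

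At a query $x$, let $k$ be the last index with $|y_k(x)|>\vartheta$, or $0$ if there is none. Let $y':=(y_1,\dots,y_k,0,\dots,0)$. Draw independent Bernoulli variables $Z$ and $Z'$ with means $\pi_1$ and $\pi_2$, and return
$$
x+\nabla\rho(x)^\top\left[\sum_{i\le k}\partial_iF(y')v_i+\frac Z{\pi_1}\partial_{k+1}F(y')v_{k+1}+\frac{Z'}{\pi_2}V\bigl(\nabla F(y)-\nabla F(y')\bigr)\right].
$$
The middle term is omitted if $k=T$. By (b), this estimator is unbiased. Its variance is $\mathcal O(1/\pi_1+T\vartheta^2/\pi_2)$, and hence at most $c_3/\pi_1$ after enlarging $c_3$.

**Step 3: Progress.** Let $B_t$ count the successes of $Z$ in the first $t$ samples. Consider an ideal run in which the $t$th answer is computed after setting $y_i=0$ for all $i>B_{t-1}$ and dropping the last term. Treat the output as query $S+1$.

Given the Bernoulli variables and the algorithm's seed, query $t$ of the ideal run depends only on the $v_i$ with $i\le B_{t-1}$. For each $i>B_{t-1}$, Chebyshev's inequality bounds the probability of $|y_i|>\vartheta$ at that query by $4D^2/(b\vartheta^2)$. For large $b$, the probability that this ever happens is at most $1/16$.

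The probability that some $Z'$ equals $1$ is at most $1/16$. By Markov's inequality, the probability of $B_S\ge T$ is at most $1/8$. Outside these three events, the real and ideal runs coincide, and the output has $y_T\le\vartheta<1$. By (16), some fixed $V$ forces $\mathbb E\|\nabla f_0(\hat x)\|\ge3/4$.

**Step 4: Scaling.** Put $f(x):=2\epsilon\lambda f_0(x/\lambda)$ and scale the oracle accordingly, where
$$
\lambda:=\left(\frac{2c_3\epsilon}{L_p}\right)^{1/p},\qquad
T:=\left\lfloor\frac{\Delta}{2c_3\epsilon\lambda}\right\rfloor,\qquad
\pi_1:=\frac{4c_3\epsilon^2}{\sigma^2}.
$$
We have $\pi_1\le1$ when $\sigma\ge2\sqrt{c_3}\,\epsilon$. The variance is at most $\sigma^2$, and the initial gap is at most $\Delta$.

For $1\le q\le p$, we have $\|\nabla^{q+1}f\|\le2c_3\epsilon\lambda^{-q}$. This equals $L_p$ for $q=p$ and tends to zero with $\epsilon$ for $q<p$. Thus (A2) holds for small $\epsilon$.

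The output satisfies $\mathbb E\|\nabla f(\hat x)\|\ge3\epsilon/2$. The permitted number of samples, $T/(8\pi_1)$, is at least $c_p\Delta L_p^{1/p}\sigma^2\epsilon^{-3-1/p}$. ∎

### F. Proof of Corollary IV.2

The upper bound is Theorem IV.1. Theorem IV.2 gives the first term of the lower bound for every $s$ and $\sigma$, because exact gradients satisfy (A3).

If $\sigma\ge C_p\epsilon$, Theorem IV.3 gives the second term, because $K$ iterations draw $sK$ samples. Otherwise the second term is $\mathcal O(\epsilon^{-3/2})$ and is dominated by the first. ∎
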